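# Limited memory in place of line searches: the Barzilai-Borwein conjugate gradient method on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** The subspace minimization conjugate gradient (SMCG) method has to estimate the curvature along one new direction per iteration. If the estimate is too small, the unit step overshoots. This paper asks how much overshoot can be absorbed, without a line search, by keeping the last $m$ steps in the subspace. All results concern strictly convex quadratics in exact arithmetic. We prove that the unit-step method converges $R$-linearly if the curvature estimates are bounded above and their underestimation factors stay below a constant less than $m+2$. This threshold is sharp for every $m$. After $m$ slightly inexact initial steps, the factor $m+2$ can make the iterates cycle through a regular simplex, and any larger factor can make them diverge. We then extend the BBCG3 method of Dai and Kou to memory $m$, using the largest harmonic Ritz value. For condition number $\kappa$, this method converges $R$-linearly without line searches, in every dimension and from every starting point, provided that $m>10+\ln\kappa$. As $\kappa\to\infty$, a memory of $(1+o(1))\ln\kappa/\ln\ln\kappa$ steps suffices.

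**Keywords** conjugate gradient method, subspace minimization, Barzilai-Borwein method, limited memory, over-relaxation, global convergence

**MSC(2010)** 65K05, 90C20, 90C30

## 1 Introduction

Conjugate gradient methods minimize a smooth function $f$ with little storage, but they traditionally need a fairly accurate line search. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Yuan and Stoer [15] proposed to compute the step from a quadratic model on $\mathrm{Span}\{g_k,s_{k-1}\}$. The quasi-Newton equation determines this model up to one number, $\rho_k\approx g_k^{\rm T}\nabla^2f(x_k)g_k$. Dai and Kou [5] named this scheme the subspace minimization conjugate gradient (SMCG) method. Following Barzilai and Borwein [2], they suggested

$$\rho_k=\frac32\,\frac{\|y_{k-1}\|^2}{s_{k-1}^{\rm T}y_{k-1}}\,\|g_k\|^2. \tag{1.1}$$

The resulting method, BBCG3, performed well with unit steps in their experiments on

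$$f(x)=\tfrac12x^{\rm T}Ax+b^{\rm T}x,\qquad x\in\mathbb R^n, \tag{1.2}$$

where $A$ is symmetric positive definite. We consider (1.2) throughout. The extreme eigenvalues of $A$ are $\mu$ and $L$, and $\kappa=L/\mu$.

The convergence theorem in [5, Theorem 3.3] requires $\rho_k\ge g_k^{\rm T}Ag_k$, which (1.1) does not guarantee. Dai and Kou explain the robustness of the method informally: the next subspace minimization repairs a poor estimate. They also list, as separate problems, the convergence of BBCG3 and its extension to $\mathrm{Span}\{g_k,s_{k-1},s_{k-2}\}$. If one stored step repairs some of the error, several should repair more. This leads to our question: *how many stored steps are needed to do the job of a line search?*

We study the unit-step method on $\mathrm{Span}\{g_k,s_{k-1},\dots,s_{k-m}\}$. Let $\omega_k$ be the ratio of the true curvature to the model curvature along the one direction in which they may differ. We give two answers.

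- For arbitrary estimates with $\rho_k/\|g_k\|^2$ bounded, the method converges if $\sup_k\omega_k<m+2$, and this constant cannot be increased (Theorems 3.3 and 3.4). Thus each stored step buys exactly one more unit of over-relaxation.
- For an extension of (1.1) to memory $m$, the a priori bound is $\omega_k\le2\kappa$, so the first answer would ask for memory of order $\kappa$. We prove that $m>10+\ln\kappa$ is enough (Theorem 4.2 and Corollary 4.3). The reason is that a harmful overshoot reveals a direction of much larger curvature, which the following estimates take into account.

Without memory, the method is relaxed steepest descent, whose convergence range $0<\omega<2$ was studied by Raydan and Svaiter [12]. Exact minimization over the gradient and several previous steps goes back to Cragg and Levy [3]; see Shen and Liang [13] for a recent analysis of its analogue for eigenvalue problems. Later SMCG methods, including limited-memory ones, secure convergence by Wolfe-type line searches [9, 10, 14].

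Convergence without line searches is known on quadratics for the Barzilai-Borwein method [6, 11] and for limited memory steepest descent [4, 7]. Those proofs treat the eigencomponents one at a time and use the fact that each step is a multiple of the gradient, which is not the case here. Ansari-Önnestam and Forsgren [1] obtain finite termination without exact line searches from curvature information on a specially chosen subspace. Our subject is instead the SMCG iteration, which stores its actual steps. We know of no earlier sharp threshold for general memory, and of no earlier convergence theorem for a unit-step BBCG method with memory logarithmic in $\kappa$.

The rest of the paper is arranged as follows. Section 2 describes the method. Section 3 establishes the threshold $m+2$. Section 4 treats the Barzilai-Borwein choice of $\rho_k$, and Section 5 discusses what remains open.

## 2 The SMCG method with memory

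Fix $m\ge1$, put $x_j=x_1$ for $j\le1$, and let

$$S_k=\mathrm{Span}\{s_{k-1},\dots,s_{k-m}\},\qquad \Omega_k=S_k+\mathrm{Span}\{g_k\}.$$

The method takes $x_{k+1}=x_k+s_k$, where $s_k$ solves

$$\min_{d\in\Omega_k}\ g_k^{\rm T}d+\tfrac12d^{\rm T}B_kd. \tag{2.1}$$

Here $B_k$ is symmetric, $B_ks_j=y_j$ for $k-m\le j<k$, and $g_k^{\rm T}B_kg_k=\rho_k$. These conditions determine the model on $\Omega_k$. For $m=1$, this is the method of [5, 15] with unit steps.

For the analysis, translate the minimizer $x^*$ to the origin, so that $g_k=Ax_k$. Write

$$\langle u,v\rangle=u^{\rm T}Av,\qquad |u|^2=\langle u,u\rangle=2\,(f(u)-f(x^*)).$$

The Euclidean norm is still denoted by $\|\cdot\|$. The set $H_k=x_k+S_k$ is the affine hull of $x_{k-m},\dots,x_k$. Let $\hat x_k$ minimize $f$ on $H_k$, and put $\phi_k=|\hat x_k|^2$.

Decompose $g_k=\pi_k+p_k$, where $\pi_k\in S_k$ and $p_k$ is conjugate to $S_k$. The number $c_k=|\pi_k|^2$ can be computed from $g_k$ and the stored pairs $(s_j,y_j)$. For $m=1$ and $k\ge2$, it equals $(g_k^{\rm T}y_{k-1})^2/s_{k-1}^{\rm T}y_{k-1}$.

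Suppose that $p_k\ne0$. For $s\in S_k$ we have

$$(s+tp_k)^{\rm T}B_k(s+tp_k)=|s|^2+t^2(\rho_k-c_k).$$

We therefore always require $\rho_k>c_k$, and the solution of (2.1) gives

$$x_{k+1}=\hat x_k+v_k,\qquad v_k=-\frac{g_k^{\rm T}p_k}{\rho_k-c_k}\,p_k .$$

Define

$$\omega_k=\frac{|p_k|^2}{\rho_k-c_k}=\frac{g_k^{\rm T}Ag_k-c_k}{\rho_k-c_k},\qquad \delta_k=\frac{(g_k^{\rm T}p_k)^2}{\rho_k-c_k}. \tag{2.2}$$

If $p_k=0$, which includes the case $g_k=0$, no estimate is needed. We then put $\rho_k=g_k^{\rm T}Ag_k$, $\omega_k=1$, $\delta_k=0$ and $v_k=0$. In both cases,

$$\langle\hat x_k,s\rangle=\langle v_k,s\rangle=0\quad(s\in S_k),\qquad \langle\hat x_k,v_k\rangle=-\delta_k,\qquad |v_k|^2=\omega_k\delta_k. \tag{2.3}$$

Thus the method minimizes exactly over $H_k$ and then takes $\omega_k$ times the exact step along $p_k$. That exact step would reduce $|x|^2$ by $h_k:=\delta_k/\omega_k\le\phi_k$. The condition $\rho_k\ge g_k^{\rm T}Ag_k$ of [5] means $\omega_k\le1$.

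If $\omega_k>2$ and $\delta_k>0$, then $x_{k+1}$ is worse than $\hat x_k$. Moreover, $\hat x_k$ need not belong to any later $H_j$, so the loss cannot simply be undone.

**Lemma 2.1.** *For all $w,w'\in H_k$,*

$$\langle w-\hat x_k,w'-\hat x_k\rangle=\langle w,w'\rangle-\phi_k,\qquad \langle x_{k+1},w\rangle=\phi_k-\delta_k, \tag{2.4}$$

$$|x_{k+1}|^2=\phi_k+(\omega_k-2)\delta_k\le\max\{1,(\omega_k-1)^2\}\,\phi_k. \tag{2.5}$$

*If $\max\{1,\omega_k\}\rho_k\le M\|g_k\|^2$ for some $M>0$, then*

$$|x_k-\hat x_k|^2+\delta_k\ge\frac\mu M|x_k|^2,\qquad \min_t|x_k+ts_k|^2\le\Big(1-\frac\mu M\Big)|x_k|^2. \tag{2.6}$$

*Proof.* The equalities follow from (2.3). The inequality in (2.5) follows from $|x_{k+1}|^2=(\phi_k-h_k)+(\omega_k-1)^2h_k$.

For (2.6), assume that $g_k\neq0$ and put $a=|x_k-\hat x_k|$. By (2.3),

$$-g_k^{\rm T}s_k=a^2+\delta_k,\qquad |s_k|^2=a^2+\omega_k\delta_k.$$

The optimal value of (2.1) is $-(a^2+\delta_k)/2$. Comparing it with the model minimum along $g_k$ gives $a^2+\delta_k\ge\|g_k\|^4/\rho_k$. Hence

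$$a^2+\delta_k\ \ge\ \frac{(g_k^{\rm T}s_k)^2}{\max\{a^2+\delta_k,\,|s_k|^2\}}\ \ge\ \frac{\|g_k\|^4}{\max\{1,\omega_k\}\rho_k}\ \ge\ \frac\mu M|x_k|^2 .$$

An exact line search along $s_k$ reduces $|x|^2$ by $(g_k^{\rm T}s_k)^2/|s_k|^2$, so both claims follow. □

## 3 Analysis of the SMCG method with memory

### 3.1 An identity for trailing averages

For a list of $r$ points, with the newest first, define

$$V(w_1,\dots,w_r)=\sum_{j=1}^r|w_1+\dots+w_j|^2 .$$

This is a weighted sum of the objective gaps at the averages of the newest $j$ points, $j=1,\dots,r$.

**Lemma 3.1.** *Let $w_1,\dots,w_r\in H_k$ have mean $\bar w$. Then*

$$V(x_{k+1},w_1,\dots,w_{r-1})=V(w_1,\dots,w_r)-r\big[\,r|\bar w-\hat x_k|^2+(r+1-\omega_k)\delta_k\,\big]. \tag{3.1}$$

*Proof.* Put $\Sigma_j=w_1+\dots+w_j$ and $\Sigma_0=0$. By (2.4), $\langle x_{k+1},\Sigma_j\rangle=j(\phi_k-\delta_k)$. The left side of (3.1) is therefore

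$$\sum_{j=0}^{r-1}|x_{k+1}+\Sigma_j|^2=r|x_{k+1}|^2+r(r-1)(\phi_k-\delta_k)+V(w_1,\dots,w_r)-r^2|\bar w|^2 .$$

Substitute (2.5) and $|\bar w|^2=\phi_k+|\bar w-\hat x_k|^2$. The terms in $\phi_k$ cancel, leaving (3.1). □

Taking the $r=m+1$ latest iterates already shows why $m+2$ appears. For Section 4, we also need the freedom to skip some iterates.

Fix $1\le r\le m+1$. Suppose that some indices are *marked*, including all $j\le1$. The *list* at iteration $k$ consists of the $r$ latest iterates with marked index at most $k$. Let $\bar w_k$ be its mean, and put

$$e_k=|\bar w_k-\hat x_k|^2,\qquad D_k=re_k+(r+1-\omega_k)\delta_k .$$

Marking is only a device of the proof and does not affect the method.

**Lemma 3.2.** *Suppose that there are constants $W\ge1$ and $M,\varepsilon>0$ such that, for all $k\ge1$:*

(i) *$\omega_k\le W$ and $\max\{1,\omega_k\}\rho_k\le M\|g_k\|^2$;*

(ii) *at least $r$ of the indices $k-m,\dots,k$ are marked;*

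(iii) *$D_k\ge\varepsilon(e_k+\delta_k)$ whenever $k+1$ is marked.*

*Then, for all $k\ge1$,*

$$|x_{k+1}|^2\le r^3W^2\Big(1+\frac{\varepsilon\mu}{r(r+1)M}\Big)^{-\lfloor(k-1)/(2m+2)\rfloor}|x_1|^2. \tag{3.2}$$

*Proof.* Let $k_1<k_2<\cdots$ be the iterations $k\ge1$ for which $k+1$ is marked. Put $w_i=x_{k_i+1}$, with $w_i=x_1$ for $i\le0$, and set

$$V_i=V(w_i,\dots,w_{i-r+1}),\qquad N_i=e_{k_i}+\delta_{k_i}.$$

By (ii), the list at iteration $k$ lies in $H_k$. Lemma 3.1 and (iii) give

$$V_{i-1}-V_i=rD_{k_i}\ge r\varepsilon N_i. \tag{3.3}$$

We claim that, for $i\ge1$,

$$\frac\mu M|w_i|^2\le N_{i+1}+2(r-1)N_i. \tag{3.4}$$

Write $k=k_i$, $k'=k_{i+1}$ and $a=|w_i-\hat x_{k'}|$. The list at iteration $k'$ consists of $w_i=x_{k+1}$ and $r-1$ points of $H_k$. By (2.4) and (2.5),

$$\langle w_i,\bar w_{k'}\rangle=|w_i|^2-\frac{r-1}r(\omega_k-1)\delta_k .$$

Since $w_i,\bar w_{k'}\in H_{k'}$, subtracting $\phi_{k'}$ gives

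$$a^2-\frac{r-1}r(\omega_k-1)\delta_k=\langle w_i-\hat x_{k'},\bar w_{k'}-\hat x_{k'}\rangle\le\frac{a^2+e_{k'}}2 .$$

Also $(\omega_k-1)\delta_k=rN_i-D_k\le rN_i$. Hence

$$a^2\le e_{k'}+2(r-1)N_i .$$

If $k'=k+1$, the first inequality in (2.6) gives $a^2+\delta_{k'}\ge(\mu/M)|w_i|^2$. If $k'>k+1$, then $H_{k'}$ contains the line through $x_{k+1}$ and $x_{k+2}$. The second inequality in (2.6) then gives $a^2=|w_i|^2-\phi_{k'}\ge(\mu/M)|w_i|^2$. This proves (3.4) in both cases.

For $i\ge r$, the Cauchy-Schwarz inequality, (3.4) and (3.3) yield

$$V_{i+1}\le V_i\le\frac{r(r+1)}2\sum_{j=i-r+1}^{i}|w_j|^2\le\frac{r(r+1)(2r-1)M}{2\mu}\sum_{j=i-r+1}^{i+1}N_j\le C\,(V_{i-r}-V_{i+1}),$$

where $C=r(r+1)M/(\varepsilon\mu)$. Thus $V_{i+1}\le(1+1/C)^{-1}V_{i-r}$, and consequently

$$V_i\le(1+1/C)^{-\lfloor i/(r+1)\rfloor}V_0,\qquad V_0\le r^3|x_1|^2 .$$

Finally, let $i$ be the number of marked indices among $2,\dots,k$. By (ii),

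$$i\ge r\Big\lfloor\frac{k-1}{m+1}\Big\rfloor\ge(r+1)\Big\lfloor\frac{k-1}{2m+2}\Big\rfloor .$$

Since $w_i\in H_k$, (2.5) gives $|x_{k+1}|^2\le W^2\phi_k\le W^2|w_i|^2\le W^2V_i$. This proves (3.2). □

### 3.2 The threshold $m+2$

**Theorem 3.3.** *Consider the SMCG method with memory $m$ for (1.2), and suppose that $\rho_k\le M\|g_k\|^2$ for all $k$. If*

$$\sup_k\omega_k<m+2,$$

*then $x_k\to x^*$ $R$-linearly.*

*More generally, the conclusion holds if $\sup_k\omega_k<\infty$ and there are an integer $1\le r\le m+1$ and a number $\bar\omega<r+1$ such that, among any $m+1$ consecutive iterations, at least $r$ satisfy $\omega_k\le\bar\omega$.*

*Proof.* The first statement is the case $r=m+1$ of the second. For $k\ge1$, mark $k+1$ when $\omega_k\le\bar\omega$. Lemma 3.2 applies with $W=\max\{1,\sup_k\omega_k\}$, with $\varepsilon=\min\{1,r+1-\bar\omega\}$, and with $WM$ in place of $M$. □

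For the three-dimensional subspace suggested in [5], the threshold is therefore $4$. We next show that it is sharp for every $m$, even for very well conditioned problems. When $p_k\ne0$, prescribing $\omega_k$ is the same as prescribing $\rho_k$. If $\omega_k\ge1$, then $\rho_k\le L\|g_k\|^2$ holds automatically.

**Theorem 3.4.** *Let $n=m+1$, $\omega\ge m+2$ and $\eta>0$. There are $\kappa_0>1$ and $\gamma\ge1$ with the following property. Suppose that $A$ has $n$ distinct eigenvalues, $\kappa\le\kappa_0$, and $g_1$ has a nonzero component along each eigenvector. Then one can choose $\omega_1,\dots,\omega_m\in(1,1+\eta)$ so that the method with $\omega_k=\omega$ for $k>m$ satisfies*

$$f(x_{k+1})-f(x^*)=\gamma\,(f(x_k)-f(x^*))>0\qquad(k>m).$$

*If $\omega>m+2$, then $\gamma>1$. If $\omega=m+2$, then $\gamma=1$, and the iterates from $x_{m+1}$ on cycle through the vertices of a simplex that is regular in the norm $|\cdot|$.*

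*Proof.* For $0\le j\le m$, let $\psi_{k,j}$ be the minimum of $|x|^2$ on the affine hull of $x_{k-j},\dots,x_k$. Put $E_{k,j}=\psi_{k,j}-\phi_k$.

**Step 1: a recurrence.** For $w\in H_k$, (2.3) gives

$$|(1-t)w+tx_{k+1}|^2=\phi_k-h_k+(1-t\omega_k)^2h_k+(1-t)^2|w-\hat x_k|^2 .$$

The remaining points of the affine hull of $H_k\cup\{x_{k+1}\}$ lie in $x_{k+1}+S_k$, and none of them is better than $x_{k+1}$. When $h_k>0$, minimizing over $w$ and $t$ therefore gives, for $0\le j<m$,

$$\begin{aligned}\psi_{k+1,0}&=\phi_k-h_k+(\omega_k-1)^2h_k,\\ \psi_{k+1,j+1}&=\phi_k-h_k+\frac{(\omega_k-1)^2h_kE_{k,j}}{E_{k,j}+\omega_k^2h_k}.\end{aligned} \tag{3.5}$$

**Step 2: a self-similar configuration.** For $\gamma\ge1$, define

$$t_{-1}=0,\qquad t_{j+1}=\frac{\gamma}{(\omega-1)^2}\Big(1+\frac{\omega^2t_j}{1-t_j}\Big). \tag{3.6}$$

For $\gamma=1$, induction gives

$$t_j=\frac{j+1}{(\omega-1)(\omega-j-1)}\qquad(0\le j\le m).$$

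In this case $t_m\le1$, with equality exactly when $\omega=m+2$.

As long as the preceding terms are below $1$, the number $t_j$ increases with $j$ and increases continuously with $\gamma$. Moreover, $t_{j+1}\to\infty$ as $t_j\uparrow1$, and $t_0$ is unbounded in $\gamma$. Hence there is a $\gamma\ge1$ such that

$$0<t_0<\dots<t_m=1,$$

and $\gamma>1$ exactly when $\omega>m+2$. Fix this $\gamma$.

Suppose that at some iteration $k>m$,

$$\psi_{k,j}=\phi_k/t_j>0\qquad(0\le j\le m). \tag{3.7}$$

These values decrease strictly with $j$, so $H_k$ is a hyperplane. Thus $S_k$ consists of all vectors conjugate to $\hat x_k$. If $\kappa-1<\sqrt{t_0}$, then

$$\langle\hat x_k,g_k\rangle=\mu\phi_k+\langle\hat x_k,(A-\mu I)x_k\rangle\ge\mu\phi_k\big(1-(\kappa-1)/\sqrt{t_0}\big)>0 .$$

It follows that $\Omega_k=\mathbb R^n$ and $h_k=\phi_k$. With $\omega_k=\omega$, (3.5) and (3.6) give $\psi_{k+1,j}=\gamma\phi_k/t_j$. Hence (3.7) persists and $|x_{k+1}|^2=\gamma|x_k|^2$.

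**Step 3: reaching (3.7).** Let $\mathcal K_k=\mathrm{Span}\{g_1,\dots,A^{k-1}g_1\}$ and $\mathcal K_0=\{0\}$. For $k\le m+1$ and any positive factors $\omega_j$, we have $S_k=\mathcal K_{k-1}$ and $\Omega_k=\mathcal K_k$.

Indeed, if this holds at iteration $k$, then $\hat x_k$ is the $k$th linear conjugate gradient iterate and $h_k>0$ is the next decrease of that method. Hence $v_k\in\mathcal K_k\setminus\mathcal K_{k-1}$, which gives the claim at iteration $k+1$ if $k\le m$.

In particular, $h_1,\dots,h_{m+1}$ do not depend on the factors, and $\phi_{m+1}=h_{m+1}$. For $k\le m$ we have $\phi_{k+1}=\phi_k-h_k$. A conjugate gradient step is at least as good as a Cauchy step, so the Kantorovich inequality gives

$$h_{k+1}\le\phi_k-h_k\le\frac{(\kappa-1)^2}{4\kappa}\,h_k\qquad(k\le m). \tag{3.8}$$

For $k\le m$, the recurrence (3.5) can be solved backwards:

$$(\omega_k-1)^2=\frac{E_{k+1,0}}{h_k},\qquad E_{k,j}=\frac{\omega_k^2h_kE_{k+1,j+1}}{E_{k+1,0}-E_{k+1,j+1}}\quad(0\le j\le k-2). \tag{3.9}$$

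Prescribe $E_{m+1,j}=(1/t_j-1)h_{m+1}$ for $0\le j<m$. Use (3.9) for $k=m,\dots,1$ to define $\omega_k>1$ and the preceding target values. Each list of targets is positive and strictly decreasing, so the construction is well defined. The forward run with these factors reproduces the targets and satisfies (3.7) at $k=m+1$.

The ratios within each list depend only on $t_0,\dots,t_m$. Hence

$$(\omega_m-1)^2=C_m\frac{h_{m+1}}{h_m},\qquad(\omega_k-1)^2=C_k\,\omega_{k+1}^2\frac{h_{k+1}}{h_k}\quad(k<m),$$

where the constants $C_k$ depend only on $m$ and $\omega$. By (3.8), all these factors are less than $1+\eta$ when $\kappa_0$ is close enough to $1$.

**Step 4: the cycle.** Let $\omega=m+2$. The iterates $x_k$ with $k>m$ have the same norm. By (2.4) and (2.5),

$$\langle x_{k+1},x_j\rangle=-\frac{|x_{k+1}|^2}{m+1}\qquad(k>m,\ k-m\le j\le k).$$

Any $m+2$ consecutive iterates from $x_{m+1}$ on therefore form a regular simplex and sum to zero. The sequence has period $m+2$. □

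**Remark 3.5.** In this dimension the first step must be inexact. For $k\le m+1$, the minimizer on $x_1+\mathcal K_k$ is $(1-1/\omega_k)\hat x_k+x_{k+1}/\omega_k$. If $\omega_1=1$, induction shows that it lies in the affine hull of $x_2,\dots,x_{k+1}$. Thus $x^*\in H_{m+2}$, and $x_{m+3}=x^*$ by (2.5). For $m=1$, this is the termination property in [5, Theorem 3.1].

**Remark 3.6.** Suppose that we know only that the model curvature $(\rho_k-c_k)/\|p_k\|^2$ lies in $[\mu,L]$. Then $\omega_k\le\kappa$ and $\rho_k\le L(1+\kappa)\|g_k\|^2$, so memory $m>\kappa-2$ suffices. If $m<\kappa-2$, divergence is possible. To see this, apply Theorem 3.4 with $m+2<\omega<\kappa$ and eigenvalues close to $L$, and append an eigenvalue $\mu$ along which $x_1$ has no error. Such estimates therefore need memory linear in $\kappa$.

## 4 The Barzilai-Borwein conjugate gradient method with memory

### 4.1 The choice of $\rho_k$

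For $s\ne0$, let $R(s)=\|As\|^2/s^{\rm T}As\in[\mu,L]$. We take a Cauchy step at the first iteration. For $k\ge2$ with $p_k\ne0$, we choose

$$\rho_k=\lambda\,\theta_k\|g_k\|^2,\qquad\theta_k=\max_{0\ne s\in S_k}R(s), \tag{4.1}$$

where $\lambda>1$ is fixed. The space $S_k$ is nontrivial, since $g_{k-1}\ne0$ implies $g_{k-1}^{\rm T}s_{k-1}<0$.

Let $S$ and $Y$ be the matrices of stored steps and gradient differences. Then $\theta_k$ is the largest eigenvalue of $(S^{\rm T}Y)^{+}Y^{\rm T}Y$, that is, the largest harmonic Ritz value. For $m=1$ and $\lambda=3/2$, formula (4.1) is exactly (1.1). Harmonic Ritz values were used as stepsize information by Fletcher [7], and the largest recent Barzilai-Borwein curvature by Frassoldati, Zanni and Zanghirati [8].

Since $c_k=g_k^{\rm T}A\pi_k\le\|g_k\|\sqrt{\theta_kc_k}$, we have $c_k\le\theta_k\|g_k\|^2$. Therefore

$$\rho_k-c_k\ge(\lambda-1)\theta_k\|g_k\|^2>0, \tag{4.2}$$

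and the model is strictly convex. Together with $|p_k|^2\le L\|g_k\|^2$, this shows that condition (i) of Lemma 3.2 holds with

$$W=\max\Big\{1,\frac\kappa{\lambda-1}\Big\},\qquad M=\max\Big\{\lambda,\frac\lambda{\lambda-1}\Big\}L. \tag{4.3}$$

### 4.2 Convergence with logarithmic memory

For an integer $r\ge3$, put

$$q_r=(\lambda-1)r-\frac1{r-2}.$$

The following lemma says that an iteration either reduces $V$ sufficiently or exposes a curvature more than $q_r$ times the current estimate.

**Lemma 4.1.** *Consider the method (4.1). Suppose that the list at iteration $k$ lies in $H_k$ and that $D_k<e_k+\delta_k$. Then $z_k=x_{k+1}-\bar w_k$ is nonzero and*

$$R(z_k)>q_r\theta_k .$$

*Proof.* The assumption reads $(r-1)e_k<(\omega_k-r)\delta_k$. Hence $\delta_k>0$ and $\omega_k>r$, so (4.1) is in use at this iteration. With $\tau^2=e_k/(\omega_k\delta_k)$ and $\tau\ge0$, the assumption becomes $r/\omega_k<1-(r-1)\tau^2$. It follows that

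$$\omega_k>r\,\big(1+(r-1)\tau^2\big). \tag{4.4}$$

Since $|p_k|^2=g_k^{\rm T}Ap_k\le\|g_k\|\,\|Ap_k\|$, (2.2) and (4.2) give

$$R(v_k)=R(p_k)\ge\frac{|p_k|^2}{\|g_k\|^2}\ge(\lambda-1)\,\omega_k\theta_k .$$

Write $z_k=v_k+\sigma$, where $\sigma=\hat x_k-\bar w_k\in S_k$. Then

$$|v_k|^2=\omega_k\delta_k,\qquad\|A\sigma\|^2\le\theta_k\tau^2|v_k|^2,\qquad|z_k|^2=(1+\tau^2)|v_k|^2>0 .$$

Put $Q=R(z_k)/\theta_k$, and divide $\|Av_k\|\le\|Az_k\|+\|A\sigma\|$ by $\sqrt{\theta_k}\,|v_k|$. Squaring and applying the Cauchy-Schwarz inequality, we obtain

$$(\lambda-1)\omega_k\le\Big(\sqrt{Q(1+\tau^2)}+\tau\Big)^2\le\Big(Q+\frac1{r-2}\Big)\big(1+(r-1)\tau^2\big).$$

Comparison with (4.4) gives $Q>q_r$. □

**Theorem 4.2.** *Consider the method (4.1) with memory $m$ for (1.2). Suppose that some integer $r\ge3$ satisfies*

$$q_r>1,\qquad m\ge2r-1,\qquad\kappa\le q_r^{\,m-2r+2}. \tag{4.5}$$

*Then, for every dimension and every starting point, (3.2) holds with $\varepsilon=1$ and the constants (4.3). In particular, $x_k\to x^*$ $R$-linearly.*

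*Proof.* Define the marks recursively. For $k\ge1$, mark $k+1$ if $D_k\ge e_k+\delta_k$, and otherwise call iteration $k$ *bad*. Conditions (i) and (iii) of Lemma 3.2 hold, so it remains to verify (ii).

Let $o_k$ be the index of the oldest member of the list at iteration $k$, and put $\ell=m-2r+1\geq 0$. We prove by induction that at most $\ell$ of the iterations $o_k,\dots,k-1$ are bad. Exactly $r-1$ of these iterations produce a marked iterate, counting those with nonpositive index. The assertion therefore implies

$$k-o_k\le r-1+\ell=m-r, \tag{4.6}$$

and hence (ii).

The assertion holds for $k=1$. Assume that it holds up to $k$, and let $j_1<\dots<j_p$ be the bad iterations among $o_{k+1},\dots,k$. We may suppose that $p\ge1$. By (4.6), Lemma 4.1 applies to each of them.

Only $r-1$ iterations in this range are not bad, so $j_{i+1}-j_i\le r$. By (4.6),

$$o_{j_i}\ge j_i-(m-r)\ge j_{i+1}-m .$$

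Both $x_{j_i+1}$ and $\bar w_{j_i}$ thus belong to $H_{j_{i+1}}$, and their difference $z_{j_i}$ belongs to $S_{j_{i+1}}$. Consequently,

$$\theta_{j_{i+1}}\ge R(z_{j_i})>q_r\theta_{j_i}\qquad(1\le i<p).$$

Applying Lemma 4.1 once more at $j_p$ gives

$$L\ge R(z_{j_p})>q_r^{\,p}\theta_{j_1}\ge q_r^{\,p}\mu .$$

Therefore $q_r^{\,p}<\kappa\le q_r^{\,\ell+1}$, so $p\le\ell$. This completes the induction. □

**Corollary 4.3.** *If $\lambda=3/2$ and $m>10+\ln\kappa$, then the method (4.1) satisfies*

$$f(x_{k+1})-f(x^*)\le864\,\kappa^2\Big(1+\frac1{126\,\kappa}\Big)^{-\lfloor(k-1)/(2m+2)\rfloor}\big(f(x_1)-f(x^*)\big)$$

*for all $k\ge1$. For every fixed $\lambda>1$, there is a function*

$$m_0(\kappa)=(1+o(1))\frac{\ln\kappa}{\ln\ln\kappa}\qquad(\kappa\to\infty)$$

*such that every memory $m\ge m_0(\kappa)$ gives $R$-linear convergence.*

*Proof.* For $\lambda=3/2$, take $r=6$. Then $q_6=11/4>\exp(1)$, so (4.5) holds, and (4.3) gives $W=2\kappa$ and $M=3L$.

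For the second statement, take $r=\lceil\ln\kappa/(\ln\ln\kappa)^2\rceil$ with $\kappa$ large. Then $\ln q_r=(1+o(1))\ln\ln\kappa$, and (4.5) holds for all $m\ge2r-2+\lceil\ln\kappa/\ln q_r\rceil$. □

For example, thirty stored steps are enough for every problem (1.2) with $\kappa\le10^8$, whatever its dimension. The method does not use $\mu$, $L$ or $r$.

## 5 Conclusions and discussions

We have measured the ability of subspace minimization to repair a poor curvature estimate on strictly convex quadratics. With $m$ stored steps and bounded estimates, the classical over-relaxation limit $2$ becomes exactly $m+2$. The Barzilai-Borwein estimate needs much less memory than an arbitrary estimate in the spectral interval, because each harmful error raises the subsequent estimates. For it, memory logarithmic in $\kappa$ makes the line search unnecessary for convergence.

These results do not decide the convergence of the original BBCG3 method, with $m=1$, for large $\kappa$. We also make no claim about practical efficiency. Several questions remain.

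(1) Must the memory in Theorem 4.2 grow with $\kappa$? If so, is $\ln\kappa/\ln\ln\kappa$ the correct order?

(2) Is the threshold $m+2$ still sharp for every $m$ when the first step is an exact Cauchy step and $n>m+1$?

(3) Corollary 4.3 gives $O(m\kappa)$ iterations per constant factor of accuracy. Can the dependence on $\kappa$ be improved for the method (4.1)?

(4) Does a perturbed form of (3.1) hold for nonquadratic functions, or under rounding errors, when the stored steps are nearly dependent?
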